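# A short proof of the convergence rate for recovering a convex edge from noisy tomographic data

Claude

*Autonomous unpublished manuscript*

*Key words and phrases.* Radon transform, support function, edge detection, thresholding, minimax rates.

**Abstract.** An image jumps across the boundary of a convex set, and its Radon transform is observed in white noise of level $\sigma$. The main theorem of Goldenshluger and Spokoiny states that the support function of the set can be estimated at the rate $\sigma^{4/5}(\ln\frac1\sigma)^{2/5}$. We prove this bound, for all moments and uniformly over their class, using only Taylor's formula and a union bound for finitely many Gaussian variables. Our estimator differs from the one in their preprint. This is unavoidable, because that estimator misses the rate on an off-centre disc. Short proofs of the lower bound and of the Hausdorff bound are included.

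## 1 Introduction

This paper concerns the accuracy with which the edge of an image can be located from noisy line integrals. When the edge bounds a convex set with support function $g$, the Radon transform has a square-root cusp along the graph of $g$, and the task is to find this graph.

Candès and Donoho (2002) studied recovery of the whole image in this model. Direct recovery of the edge was taken up in the preprint of Goldenshluger and Spokoiny (2004), cited below as GS. Their main theorem gives the pointwise rate $\sigma^{4/5}(\ln\frac1\sigma)^{2/5}$. It comes with a lower bound that matches up to a logarithm, and with a global version. The argument for the main theorem has three parts: a geometric separation lemma for pairs of convex sets, an analysis of a curved template on both sides of the cusp, and Talagrand's inequality for Gaussian processes with a covering number estimate.

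We need none of these. To estimate $g(\theta)$, we try finitely many straight lines in the Radon domain. A line is accepted if a signal is detected along it *both* to the left and to the right of $\theta$. A line slightly below the tangent to $g$ is accepted. A line passing above $g(\theta)$ by a small margin stays above the graph on at least one side, whatever its slope, and so it is rejected. The highest accepted line therefore locates $g(\theta)$.

The requirement of detection on both sides is what shortens the proof. The other ingredients are borrowed. The reduction to a cusp curve and the scaling of the probe come from GS. Estimating a support function by the outermost threshold crossing of a probe is the method that Goldenshluger and Zeevi (2006) use for blurred images. Finite families of thin strips indexed by height and slope appear in Arias-Castro, Donoho and Huo (2006). Our combination of two bandwidths is a rudimentary form of the method of Lepski (1990).

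GS has a journal version, Goldenshluger and Spokoiny (2006), whose text we have not been able to check. As we recall, its probe also has a slope parameter, and we claim no novelty for that feature. All comparisons and criticisms below refer to the preprint.

Section 2 sets up the problem and states our only lemma. The estimator is defined in Section 3, and the theorems are stated in Section 4. Section 5 shows why the estimator of GS has to be changed, and Section 6 collects some remarks. All proofs are in the Appendix.

## 2 Problem formulation and preliminaries

**The observation model.** Let $B$ be the closed unit disc, let $u(\varphi)=(\cos\varphi,\sin\varphi)$, and let $f$ vanish outside $B$. Write $(\mathcal Rf)(s,\varphi)$ for the integral of $f$ over the line $\{x:x^Tu(\varphi)=s\}$. The data are

$$Y(ds,d\varphi)=(\mathcal Rf)(s,\varphi)\,ds\,d\varphi+\sigma W(ds,d\varphi),\qquad s\in[0,1],\ \varphi\in[0,2\pi),\tag{1}$$

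where $W$ is Gaussian white noise. Angles are read modulo $2\pi$.

Since $(\mathcal Rf)(-s,\varphi)=(\mathcal Rf)(s,\varphi+\pi)$, on any interval of angles shorter than $\pi$ we have observations of the form (1) for all $s\in[-1,1]$. For $|s|>1$, where $\mathcal Rf=0$, we put $Y=0$. Thus, if the angles of a Borel set $S$ lie in such an interval, $Y(S)$ is Gaussian with mean $\iint_S\mathcal Rf$ and variance at most $\sigma^2\,\mathrm{area}(S)$.

**Support function of convex sets.** The support function of a compact convex set $G$ is $g(\varphi)=g_G(\varphi)=\max_{x\in G}x^Tu(\varphi)$. We use the following standard facts [Schneider (1993)].

- $G=\{x:x^Tu(\varphi)\le g(\varphi)\text{ for all }\varphi\}$.
- If $G\subset B$, then $g$ is Lipschitz with constant 1.
- Every $2\pi$-periodic $C^2$ function with $g+g''\ge0$ is a support function.

Let $\mathcal G(r,R)$ consist of the compact convex sets $G\subset B$ that contain the origin in their interior and satisfy $g\in C^2$ and $0<r\le g+g''\le R$. For such sets $r\le1$ and

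$$0<g\le1,\qquad |g'|\le1,\qquad |g''|\le R+1.\tag{2}$$

**Functional class.** Fix $L,L_{\mathcal R}>0$ and $h_0\in(0,r]$. A bounded function $f$ belongs to $\mathcal F$ if it is continuous on $B\setminus\partial G$ for some $G\in\mathcal G(r,R)$ and, for all $\varphi$,

$$|(\mathcal Rf)(g(\varphi)-y,\varphi)-(\mathcal Rf)(g(\varphi),\varphi)|\ge L\sqrt y,\qquad 0<y\le h_0,\tag{3}$$

$$|(\mathcal Rf)(s,\varphi)-(\mathcal Rf)(s',\varphi)|\le L_{\mathcal R}|s-s'|,\qquad s,s'\ge g(\varphi).\tag{4}$$

Every line meets $\partial G\cup\partial B$ in finitely many points, so $\mathcal Rf$ is continuous by dominated convergence. The difference in (3) never vanishes. It therefore has the same sign $\varepsilon\in\{-1,1\}$ for all $(y,\varphi)$.

Conditions (3) and (4) are the inequalities by which GS quantify "smooth apart from a jump", and the constants in their proof depend on $L$ and $L_{\mathcal R}$, as ours do. GS also impose the Lipschitz condition below the curve $s=g(\varphi)$. That half of their condition is incompatible with (3), and we drop it.

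The class contains the usual piecewise smooth images. Let $f=f_0+f_1\mathbf 1_G$, where $f_0,f_1$ are $M$-Lipschitz on $\mathbb R^2$, $f_0=0$ outside $B$, and $|f_1|\ge c>0$ on $\partial G$. Then (4) holds with $L_{\mathcal R}=2M$. Since $g-r$ is a support function, each supporting line of $G$ touches a disc of radius $r$ contained in $G$. The chord at depth $y\le r$ therefore has length at least $2\sqrt{ry}$, and its points lie within $y$ of $\partial G$. For $y\le h_0(c,M,r)$, the left side of (3) is at least $2(c-My)\sqrt{ry}-2My\ge c\sqrt{ry}$, so we may take $L=c\sqrt r$.

**The probe functional.** Fix a direction $\theta$. For a bandwidth $\delta>0$ put

$$h=4(R+1)\delta^2,\qquad \lambda=\tfrac16Lh^{3/2}\delta,\qquad \Gamma=(h\mathbb Z\cap[-1,1])^2 .$$

We always take $\delta$ so small that

$$4h\le h_0,\qquad 24L_{\mathcal R}\sqrt h\le L.\tag{5}$$

Then $h\le\frac14$, $\delta\le\frac14$ and $4L_{\mathcal R}h^2\delta\le\lambda$.

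Let $I_+=[\delta,2\delta]$ and $I_-=[-2\delta,-\delta]$. A point $(t,b)\in\Gamma$ represents the line $s=t+b(\varphi-\theta)$. Its right and left probes are

$$\ell_\pm(t,b)=\int_{I_\pm}\int_{t+bv}^{t+bv+h}\big[(\mathcal Rf)(s,\theta+v)-(\mathcal Rf)(s+4h,\theta+v)\big]\,ds\,dv.\tag{6}$$

**Lemma 1.** *Let $f\in\mathcal F$ and assume (5).*

*(i) Some $(t,b)\in\Gamma$ satisfies $t\ge g(\theta)-3h$ and $\min_\pm|\ell_\pm(t,b)|\ge3\lambda$.*

*(ii) If $t-g(\theta)+\delta|b-g'(\theta)|\ge h$, then $\min_\pm|\ell_\pm(t,b)|\le\lambda$.*

## 3 Estimation procedure

Each probe is the difference of the integrals of $\mathcal Rf$ over two disjoint parallelograms of area $h\delta$. Let $\hat\ell_\pm(t,b)$ be the corresponding difference of values of $Y$. It is Gaussian with mean $\ell_\pm(t,b)$ and variance at most $2\sigma^2h\delta$.

Call $(t,b)\in\Gamma$ *accepted* if $\min_\pm|\hat\ell_\pm(t,b)|\ge2\lambda$, and set

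$$\hat g_\delta(\theta)=\max\big(\{0\}\cup\{t:(t,b)\text{ is accepted for some }b\}\big).\tag{7}$$

One bandwidth suffices for any given moment of the error. To serve all moments with a single estimator, we use two. Put

$$\kappa=\frac{L^2(R+1)^2}{9},\qquad \delta_k=\Big\{\frac{3\sigma^2}{\kappa}\Big(\ln\frac1\sigma\Big)^k\Big\}^{1/5},\qquad h_k=4(R+1)\delta_k^2,\qquad k=1,2.$$

Let $\hat g(\theta)$ be the point of the interval $[\hat g_{\delta_2}(\theta)-3h_2,\ \hat g_{\delta_2}(\theta)+3h_2]$ nearest to $\hat g_{\delta_1}(\theta)$. It lies between $\hat g_{\delta_1}(\theta)$ and $\hat g_{\delta_2}(\theta)$, and hence in $[0,1]$.

## 4 Theoretical properties

**Bounds on the pointwise risk.** Write $\phi_\sigma=\sigma^{4/5}(\ln\frac1\sigma)^{2/5}$. Part (ii) of the following theorem is the risk bound asserted in Theorem 1 of GS.

**Theorem 1.** *(i) Under (5), for all $f\in\mathcal F$, $\theta$ and $\sigma>0$,*

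$$\mathbb P\{|\hat g_\delta(\theta)-g(\theta)|>3h\}\le\alpha(\delta):=3\delta^{-4}\exp\{-\kappa\delta^5/\sigma^2\}.$$

*(ii) For all sufficiently small $\sigma$, all $\theta$ and all $\nu>0$,*

$$\sup_{f\in\mathcal F}\mathbb E|\hat g(\theta)-g(\theta)|^\nu\le C\phi_\sigma^\nu,$$

*where $C$ depends only on $L$, $R$ and $\nu$. For a given $\nu$, the same bound holds for $\hat g_\delta$ with $\delta=C_1\{\sigma\sqrt{\ln(1/\sigma)}\}^{2/5}$ and $C_1^5=(\nu+2)/\kappa$.*

The rate is optimal up to a logarithmic factor, as in Theorem 2 of GS. The condition on $r$ below makes explicit their requirement that the class be rich enough. The images $c\mathbf 1_G$ belong to $\mathcal F$ whenever $2c\sqrt r\ge L$.

**Theorem 2.** *Let $r<\min(R,1)$ and $c>0$. There is $C=C(r,R,c)>0$ such that, for all sufficiently small $\sigma$, every estimator $\tilde g(\theta)$ satisfies*

$$\sup_{f=c\mathbf 1_G,\ G\in\mathcal G(r,R)}\big\{\mathbb E|\tilde g(\theta)-g(\theta)|^2\big\}^{1/2}\ge C\sigma^{4/5}\Big(\ln\frac1\sigma\Big)^{-2/5}.$$

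**Global accuracy measures.** For two convex sets, let $d_p$ be the $\mathbb L_p(d\varphi/2\pi)$ distance between their support functions. Then $d_\infty$ is the Hausdorff distance, and $d_p\le d_\infty$. With $n=\lceil1/h_1\rceil$ and $\theta_j=2\pi j/n$, define

$$\hat G=\{x\in B:x^Tu(\theta_j)\le\hat g(\theta_j),\ j=1,\dots,n\}.$$

**Theorem 3.** *For all sufficiently small $\sigma$, all $p\in[1,\infty]$ and all $\nu>0$,*

$$\sup_{f\in\mathcal F}\mathbb E\,d_p^\nu(\hat G,G)\le C\phi_\sigma^\nu,$$

*where $C$ depends only on $L$, $r$, $R$ and $\nu$.*

## 5 An example

This section explains the change of estimator. It is not used in the proofs of Theorems 1–3.

Put $\psi(\varphi)=1-\cos(\delta-|\varphi-\theta|)$. The estimator $\check g(\theta)$ of GS maximizes $|\hat m(t)|$ over $t\in[R\delta^2/2,\,1-R\delta^2/2]$, where

$$\hat m(t)=\int_{\theta-\delta}^{\theta+\delta}\int_{t-r\psi(\varphi)}^{t}Y(ds,d\varphi)-\int_{\theta-\delta}^{\theta+\delta}\int_t^{t+r\psi(\varphi)}Y(ds,d\varphi).$$

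This template is horizontal and has height of order $\delta^2$. If $g'(\theta)\ne0$, the cusp moves by order $\delta$ across the window, and most of it misses the template. The proof of Lemma 2(i) in GS overlooks this: it applies (3) at the level $g(\theta)$ instead of $g(\varphi)$. The risk bound does in fact fail for $\check g$.

**Proposition 1.** *Let $f=\mathbf 1_G$, where $G\in\mathcal G(r,R)$ is the disc of radius $\rho\in[r,R]$ centred at $au'(\theta)$, with $0<a<\min(\rho,1-\rho)$. Let $\delta=C_1\{\sigma\sqrt{\ln(1/\sigma)}\}^{2/5}$ with any $C_1>0$. Then $\mathbb P\{|\check g(\theta)-g(\theta)|>\delta\}\to1$ as $\sigma\to0$.*

Since $\delta=C_1\phi_\sigma^{1/2}$, no moment of the error of $\check g$ has the rate $\phi_\sigma$.

## 6 Concluding remarks

1. Beyond (3) and (4), the proof of Theorem 1 uses the geometry of $G$ only through the bounds (2). It needs no bound on $\mathcal Rf$ at depth greater than $h_0$ below the cusp.

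2. The procedure also estimates the slope. On the event used to prove Theorem 1(i), a highest accepted point $(t,b)$ has $t\ge g(\theta)-3h$. Lemma 1(ii) then gives $|b-g'(\theta)|\le4h/\delta=16(R+1)\delta$.

3. A background that jumps at $\partial B$ violates (4) near $s=1$, here as in GS. Such images are covered if $G$ keeps away from the rim. Suppose that $g\le1-2\mu$ for a known $\mu>0$, and that (4) holds only for $s,s'\le1-\mu$. Delete from $\Gamma$ the points with $t>1-2\mu$. Once $2\delta+5h\le\mu$, all probes lie in $\{s\le1-\mu\}$, and the proofs apply unchanged.

## Appendix

### Proof of Lemma 1

By (2) and Taylor's formula,

$$|g(\theta+v)-g(\theta)-g'(\theta)v|\le h/2,\qquad |v|\le2\delta.\tag{8}$$

(i) Choose $(t,b)\in\Gamma$ with $2h\le g(\theta)-t\le3h$ and $|b-g'(\theta)|\le h$. For $v\in I_\pm$ we have $|v|\le\frac12$, so (8) gives

$$h\le g(\theta+v)-(t+bv)\le4h.$$

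Let $s=t+bv+y$ with $0<y<h$. Then $s$ lies below $g(\theta+v)$ by at least $h-y$ and at most $4h\le h_0$. The point $s+4h$ lies above $g(\theta+v)$ by at most $4h$. By (3) and (4), the integrand in (6), multiplied by $\varepsilon$, is at least $L\sqrt{h-y}-4L_{\mathcal R}h$. Hence

$$\varepsilon\,\ell_\pm(t,b)\ge\tfrac23Lh^{3/2}\delta-4L_{\mathcal R}h^2\delta\ge4\lambda-\lambda=3\lambda.$$

(ii) On one of the two intervals $I_\pm$ we have $(b-g'(\theta))v\ge\delta|b-g'(\theta)|$. On that interval, (8) gives

$$t+bv-g(\theta+v)\ge t-g(\theta)+\delta|b-g'(\theta)|-h/2>0.$$

The corresponding probe lies entirely above the graph of $g$. By (4), its absolute value is at most $4L_{\mathcal R}h^2\delta\le\lambda$. ∎

### Proof of Theorem 1

(i) Consider the event that $|\hat\ell_\pm(t,b)-\ell_\pm(t,b)|<\lambda$ for both signs and all $(t,b)\in\Gamma$. There are at most $18h^{-2}$ probes, so the event fails with probability at most

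$$36h^{-2}\exp\Big\{-\frac{\lambda^2}{4\sigma^2h\delta}\Big\}\le\alpha(\delta).$$

On the event, the point given by Lemma 1(i) is accepted. By Lemma 1(ii), no point with $t\ge g(\theta)+h$ is accepted. Thus $g(\theta)-3h\le\hat g_\delta(\theta)\le g(\theta)+h$.

(ii) The error never exceeds 1, so $\mathbb E|\hat g_\delta(\theta)-g(\theta)|^\nu\le(3h)^\nu+\alpha(\delta)$. For the stated $\delta$ we have $h\asymp\phi_\sigma$ and $\alpha(\delta)=3\delta^{-4}\sigma^{\nu+2}=O(\sigma^\nu)$. This proves the claim for $\hat g_\delta$.

Now consider $\hat g$. If $\hat g_{\delta_2}(\theta)$ errs by at most $3h_2$, the interval defining $\hat g(\theta)$ contains $g(\theta)$. In that case $\hat g(\theta)$ errs by at most $6h_2$, and by no more than $\hat g_{\delta_1}(\theta)$ does. Therefore

$$\mathbb E|\hat g(\theta)-g(\theta)|^\nu\le(3h_1)^\nu+(6h_2)^\nu\alpha(\delta_1)+\alpha(\delta_2).\tag{9}$$

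Here $h_1\asymp\phi_\sigma$ and $h_2=h_1(\ln\frac1\sigma)^{2/5}$. Moreover $\alpha(\delta_1)=O(\sigma^{7/5})$, and $\alpha(\delta_2)$ tends to zero faster than any power of $\sigma$. The right side of (9) is thus $O(\phi_\sigma^\nu)$. ∎

### Proof of Theorem 2

As in GS, we compare a disc with a flattened disc. Following Candès and Donoho (2002), they enclose the difference in an ellipse. A rectangle is enough.

Assume $\theta=0$, fix $\rho\in(r,\min(R,1))$, and let $\delta=\{\sigma^2/\ln(1/\sigma)\}^{1/5}$. Take a smooth function $w$ supported in $[-1,1]$ with $0\le w\le w(0)=1$. For $|\varphi|\le\pi$ put

$$g_0(\varphi)=\rho,\qquad g_1(\varphi)=\rho-a\delta^2w(\varphi/\delta),\qquad a=\frac{\min(\rho-r,R-\rho)}{1+\|w''\|_\infty}<1 .$$

Since $|g_1+g_1''-\rho|\le a(1+\|w''\|_\infty)$, these are the support functions of sets $G_1\subset G_0$ in $\mathcal G(r,R)$.

Let $x=(x_1,x_2)\in D:=G_0\setminus G_1$. Then $|x|\le\rho$, and $x^Tu(\varphi)>\rho-\delta^2$ for some $|\varphi|\le\delta$. It follows that $|x-\rho u(\varphi)|^2\le2\delta^2$, so $|x_2|\le3\delta$. In turn, $x_1\cos\varphi>\rho-4\delta^2>0$. Thus

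$$D\subset[\rho-4\delta^2,\rho]\times[-3\delta,3\delta].$$

This rectangle has area $24\delta^3$, and its chords with normal $u(\varphi)$ have length at most $\min(10\delta,\,4\delta^2/|\sin\varphi|)$. Since $\int(\mathcal R\mathbf 1_D)(s,\varphi)\,ds\le\mathrm{area}(D)$ for each $\varphi$,

$$\|\mathcal R\mathbf 1_D\|_2^2\le24\delta^3\int_0^{2\pi}\min\Big(10\delta,\frac{4\delta^2}{|\sin\varphi|}\Big)d\varphi=O\Big(\delta^5\ln\frac1\delta\Big)=O(\sigma^2).$$

The laws of the data under $c\mathbf 1_{G_0}$ and $c\mathbf 1_{G_1}$ therefore differ by a Gaussian shift of size $\Delta=c\|\mathcal R\mathbf 1_D\|_2/\sigma=O(1)$. By the Neyman–Pearson lemma, the two error probabilities of any test between them sum to at least $2\Phi(-\Delta/2)$, where $\Phi$ is the standard normal distribution function.

Apply this to the test that selects whichever of $g_0(0)$ and $g_1(0)$ is nearer to $\tilde g(0)$. Under one of the two laws, $\tilde g(0)$ errs by at least $a\delta^2/2$ with probability at least $\Phi(-\Delta/2)$. This gives the bound. ∎

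### Proof of Theorem 3

Let $\eta=\max_j|\hat g(\theta_j)-g(\theta_j)|$. A union bound over $j$ shows that $\mathbb E\eta^\nu$ obeys (9) with $n\alpha(\delta_k)$ in place of $\alpha(\delta_k)$. As $n=O(\sigma^{-4/5})$, we still have $\mathbb E\eta^\nu=O(\phi_\sigma^\nu)$. It remains to check that

$$d_\infty(\hat G,G)\le\eta/r+2\pi/n .$$

This is clear if $\eta\ge r$, because both support functions take values in $[0,1]$.

If $\eta<r$, then $g-\eta$ is the support function of a subset of $\hat G$, so $g_{\hat G}\ge g-\eta$. In the other direction, $g_{\hat G}-g$ is at most $\eta$ at each $\theta_j$ and is Lipschitz with constant 2. Hence $g_{\hat G}-g\le\eta+2\pi/n$ everywhere. Since $r\le1$, the claim follows. ∎

### Proof of Proposition 1

Below, $c_1,c_2,\dots$ are positive constants independent of $\sigma$.

*The signal.* We have $(\mathcal Rf)(s,\theta+v)=P(s-a\sin v)$ with $P(z)=2(\rho^2-z^2)_+^{1/2}$. The function $P$ is absolutely continuous, unimodal and Hölder of order $\frac12$. Hence $\int_J|P'|\le c_1|J|^{1/2}$ for every interval $J$. Put $H=r\delta^2/2\ge r\psi$. Substituting $z=a\sin v$ in the inner integral below, we get, for every $t$,

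$$|\mathbb E\hat m(t)|\le H\int_{-H}^H\int_{-\delta}^{\delta}|P'(t+y-a\sin v)|\,dv\,dy\le c_2\delta^{9/2}.$$

The variance of $\hat m(t)$ is $\tau^2=4r\sigma^2(\delta-\sin\delta)\asymp\delta^8/\ln(1/\sigma)$. Thus $\sup_t|\mathbb E\hat m(t)|=o(\tau)$.

*The noise near $g(\theta)$.* Let $Z_t=(\hat m(t)-\mathbb E\hat m(t))/\tau$. Then

$$\mathbb E(Z_t-Z_{t'})^2\le16\sigma^2\delta|t-t'|/\tau^2\le c_3|t-t'|/\delta^2 .$$

We use two standard facts about continuous centred Gaussian processes on a compact interval [Adler and Taylor (2007), Chapter 2].

- A process with smaller increment variances has a smaller expected supremum (Sudakov–Fernique).
- If all variances are at most 1, the supremum exceeds its mean by $x>0$ with probability at most $e^{-x^2/2}$ (Borell–TIS).

Comparing $Z$ with Brownian motion, we obtain $\mathbb P\{\sup_J|Z_t|>c_4+x\}\le2e^{-x^2/2}$ for every interval $J$ of length $\delta^2$. The set $\{|t-g(\theta)|\le\delta\}$ is covered by $O(1/\delta)$ such intervals. With probability $1-O(\delta^{1/4})$, therefore, $|Z_t|\le c_4+\sqrt{2.5\ln(1/\delta)}$ throughout this set.

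*The noise elsewhere.* The rest of the search interval contains at least $c_5\delta^{-2}$ points at mutual distances at least $2H$. Their templates do not overlap, so the corresponding $Z_t$ are independent standard normal variables. Each exceeds $\sqrt{3\ln(1/\delta)}$ with probability at least $c_6\delta^{3/2}/\sqrt{\ln(1/\delta)}$. With probability tending to one, at least one of them does.

Together, these three estimates show that the maximum of $|\hat m|$ is attained outside $\{|t-g(\theta)|\le\delta\}$ with probability tending to one. ∎
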